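# Stability of Nearly Leaderless Resource Consumption Networks: Sharp Asymptotic Limits on Net-Influence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ruf, Hale, Manzoor and Muhammad proved that the aggregate dynamics of a resource consumption network are globally stable, whatever the agents' ecological gains, if every agent has zero net-influence. This paper determines how far that condition can be relaxed. Consider strongly connected networks of $n$ agents whose scarcity thresholds are at least $\rho>0$ and whose consensus time is at most a fixed constant. As $n\to\infty$, the largest bound on absolute net-influence that guarantees global asymptotic stability for all gains is $(\pi^2/2+o(1))\rho/n$. For networks whose weights come from symmetric ties, it is $(\pi+o(1))\rho/\sqrt{2\log n}$. Stability is proved with a cubic correction to the known Lyapunov function. Unstable networks on a directed cycle and on a line ending in a star show that both constants are optimal. If the consensus time is unrestricted and $n\ge25$, no positive bound on net-influence suffices.

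## I. Introduction

A model of a harvested resource can guide long-term decisions only if its predictions survive errors in the description of the harvesting community. Social influence is difficult to measure, so a stability guarantee that requires influence to be balanced should come with a margin.

This paper finds that margin for the consumption model of Manzoor, Rovenskaya and Muhammad [1], in which each agent adjusts its effort in response to the resource level and to its neighbors' efforts. Net-influence and aggregation were studied in [2]. The two-agent system was analyzed in [3], [4], and the thesis [4] displays a two-agent limit cycle and poses the general network as an open problem. Ruf et al. [5] proved global stability of the aggregate dynamics of *leaderless* networks, in which every net-influence vanishes. Hale et al. [6] later proved global stability under the conditions $\theta_j\ge\sum_k\omega_{kj}\theta_k$, where $\omega_{kj}$ are the network weights and $\theta_j$ is the ratio of agent $j$'s social and ecological weights. Summing over $j$ shows that these conditions force equality. Both results therefore rest on an exact balance among the parameters.

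Here each net-influence may be as large as $\delta$ in absolute value. Let $\tau$ be the consensus time defined in Section II, and put

$$
\Gamma_n=\begin{cases}2n/\pi^2&\text{for general networks,}\\ \sqrt{2\log n}/\pi&\text{for reciprocal networks,}\end{cases}\tag{1}
$$

where *reciprocal* means that the weights come from symmetric ties. We prove that a strongly connected network with thresholds at least $\rho$ is globally asymptotically stable for all gains if

$$\delta\,(\Gamma_n+4+50\rho\tau)<\rho .$$

Conversely, if $n\ge20$ and $\delta(\Gamma_n-4)>\rho$, we construct an unstable network in the same class with $\tau$ arbitrarily small.

The stability proof combines a Lyapunov function with frequency-domain estimates, in the manner of Popov's method [7]. It also needs $\ell^1$ bounds on Laplacian resolvents with the correct leading constants. For general networks we adapt the convex polygon method that Dmitriev and Dynkin [8] used to locate eigenvalues of stochastic matrices. For reciprocal networks we use a test function in the tradition of $L^p$ and functional dissipativity [9], [10]. The order $\sqrt{\log n}$ can be anticipated from [9] by taking $p\approx\log n$.

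Section II describes the model. Section III proves global stability, and Section IV constructs the matching unstable networks. Section V discusses the scope of the results, and Section VI concludes.

## II. System Dynamics

This section recalls the model and defines the margin to be computed.

### A. The Socio-Ecological System

The non-dimensionalized resource level $x>0$ and the efforts $y\in\mathbb R^n$ obey

$$
\dot x=x(1-x-\mathbf 1^Ty),\qquad \dot y_j=a_j(x-\rho_j)-(Ly)_j,\tag{2}
$$

where the Laplacian $L$ is given by

$$(Ly)_j=c_j\sum_k\omega_{jk}(y_j-y_k).$$

The weights satisfy $\omega_{jk}\ge0$, $\omega_{jj}=0$ and $\sum_k\omega_{jk}=1$. Agent $j$ has scarcity threshold $\rho_j$, ecological gain $a_j>0$ and social orientation $c_j>0$. In the notation of [5], $a_j=b_j(1-\nu_j)$ and $c_j=b_j\nu_j$, so all positive values occur.

**Assumption 1.** The network is strongly connected, $n\ge2$, and every $\rho_j$ is positive. △

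This assumption holds throughout. Global stability always refers to the full state $(x,y)$ on $\{x>0\}$.

### B. Influence and Leadership

The net-influence of agent $k$ is $d_k=\sum_jc_j\omega_{jk}-c_k$. Thus $d=-L^T\mathbf 1$ and $\mathbf 1^Td=0$. Put $\delta=\max_k|d_k|$.

Let $p$ be the positive probability vector with $p^TL=0$. Then $e^{-Lt}\to\mathbf 1p^T$ exponentially. The *consensus time* is

$$\tau=\max_k\int_0^\infty\sum_j\big|(e^{-Lt})_{jk}-p_k\big|\,dt .$$

It measures the accumulated disagreement that follows a unit change in one agent's effort. Let $\mathbf e_k$ be the $k$th unit vector. Since $d^T\mathbf 1=0$, and since $d^Te^{-Lt}$ is the derivative of $\mathbf 1^Te^{-Lt}$,

$$
|np_k-1|\le\int_0^\infty|d^Te^{-Lt}\mathbf e_k|\,dt\le\delta\tau .\tag{3}
$$

A network is *reciprocal* if $\omega_{jk}=g_{jk}/\sum_lg_{jl}$ for a symmetric nonnegative matrix $g$. In that case $p_j$ is proportional to $\sum_lg_{jl}/c_j$, so $p_jL_{jk}=p_kL_{kj}$. Every tree with links in both directions is reciprocal, as are all the examples in [5].

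### C. Tolerance

Fix $\rho,\bar\tau>0$ and one of the two classes of networks, general or reciprocal. The *tolerance* $\Delta_n(\rho,\bar\tau)$ is the supremum of the numbers $\delta_0\ge0$ with the following property: every $n$-agent network in the class with

$$\delta\le\delta_0,\qquad \tau\le\bar\tau,\qquad \min_j\rho_j\ge\rho$$

has a globally asymptotically stable equilibrium for every choice of positive gains.

## III. Global Asymptotic Stability of Nearly Leaderless Networks

We first write (2) as the planar system of [5] with a memory term. We then bound the amplitude of its oscillations, derive a frequency criterion, and estimate the frequency response of an arbitrary network.

### A. Equilibrium

**Lemma 1.** System (2) has a unique equilibrium $(x_*,y_*)$ with $x_*>0$, and

$$x_*=\frac{\sum_jp_ja_j\rho_j}{\sum_jp_ja_j}\ge\min_j\rho_j .$$

*Proof.* The range of $L$ is $p^\perp$, so $\dot y=0$ is solvable exactly when $x=x_*$. The solution $y$ is unique up to adding a multiple of $\mathbf 1$, and $\mathbf 1^Ty=1-x_*$ fixes that multiple. ∎

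### B. Transformed Aggregate Dynamics

Put $K=\mathbf 1^Ta$ and $\alpha=a/K$, and define

$$
\phi=x-x_*,\quad u=\mathbf 1^T(y-y_*),\quad q=\frac{p^T(y-y_*)}{p^T\alpha},\quad \xi=y-y_*-\alpha q .
$$

Then $\xi\in p^\perp$, a subspace on which $-L$ is Hurwitz. With $r=\mathbf 1^T\xi$, the dynamics become

$$
\dot x=-x(\phi+u),\qquad \dot q=K\phi,\qquad u=q+r,\qquad \dot\xi=-L\xi-L\alpha q.\tag{4}
$$

Variation of constants gives

$$
r=m*q+r_0,\qquad m(t)=d^Te^{-Lt}\alpha,\tag{5}
$$

where $m$, $r_0$ and their derivatives decay exponentially. By (3), $\int_0^\infty|m|\le\delta\tau$.

Let $\hat m$ be the Laplace transform of $m$. Eliminating $\xi$ and $\phi$ from the linearization of (4) shows that its eigenvalues with $\operatorname{Re}s\ge0$ are exactly the zeros there of

$$
D(s)=s^2+x_*s+x_*K\big(1+\hat m(s)\big).\tag{6}
$$

For $\lambda>0$, define

$$
M(\lambda)=i\lambda\hat m(i\lambda)=i\lambda\,d^T(i\lambda I+L)^{-1}\alpha,\qquad
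\beta=\sup_\lambda\operatorname{Re}M,\qquad \gamma=\sup_\lambda|M| .
$$

Since $M(\lambda)\to0$ as $\lambda\to0$, we have $0\le\beta\le\gamma$.

### C. Amplitude of Oscillations

**Lemma 2.** Suppose $\int_0^\infty|m|\le\varepsilon$, where $0<\varepsilon\le1/50$. Then every solution exists and is bounded for $t\ge0$. It either converges to the equilibrium or satisfies, for all large $t$,

$$
|u|\le14\varepsilon K,\qquad x\le x_*+14\varepsilon K.\tag{7}
$$

*Proof.* Let $\Phi=x-x_*-x_*\log(x/x_*)$. Then $\Phi\ge0$ and $\dot\Phi=-\phi(\phi+u)$. Also $\Phi\le\phi$ when $\phi\ge0$. On a time interval where $|r|\le B$, it follows that

$$
\frac{d}{dt}\Big[\Phi+\frac{(q+B)^2}{2K}\Big]=\phi(B-r-\phi)\le0\quad\text{if }\phi\le0,\tag{8}
$$

$$
\frac{d}{dt}\Big[e^{q/K}(\Phi+q-B-K)\Big]=e^{q/K}\phi(\Phi-\phi-B-r)\le0\quad\text{if }\phi\ge0.\tag{9}
$$

Solutions are analytic, so the sign changes of $\phi$ are isolated. They divide time into *scarce* phases, where $\phi\le0$ and $q$ is nonincreasing, and *abundant* phases, where $\phi\ge0$ and $q$ is nondecreasing. Every phase after the first begins with $\phi=\Phi=0$.

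Suppose such a phase is scarce and begins at $q=q_0$. Initially $\dot x\le0$, so $q_0\ge-B$. By (8), throughout the phase,

$$q\ge-q_0-2B.\tag{10}$$

Suppose instead that it is abundant and begins at $q=q_1$. Initially $\dot x\ge0$, so $P=(B-q_1)/K\ge0$. With $Z=(q-B)/K$, inequality (9) gives $(1-Z)e^Z\ge(1+P)e^{-P}$. Hence $Z<1$. If $Z>0$, then

$$
\frac{Z^2}{2(1-Z/3)^2}\le-Z-\log(1-Z)\le P-\log(1+P)\le\frac{P^2}2 .
$$

The first inequality holds term by term in the power series, because $(k+1)(k+2)\le2\cdot3^k$. Thus, throughout the phase,

$$Z<1,\qquad Z\le\frac{P}{1+P/3}.\tag{11}$$

*Boundedness.* Take $[0,T]$ in the interval of existence, and let $B=\max_{[0,T]}|r|$. Below, $C$ denotes constants independent of $T$. By (11), and by (9) for the first phase, $q\le B+C$. By (10), and by (8) for the first phase, $q\ge-3B-C$. Equation (5) gives $B\le\varepsilon\max_{[0,T]}|q|+C$. Since $3\varepsilon<1$, $q$ is bounded independently of $T$. By (4), so are $\xi$, $u$ and $x$, and the solution is global.

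*Asymptotics.* Suppose there are finitely many phases. Then $q$ is eventually monotone, so $q$ and $\xi$ converge. Barbalat's lemma [7] gives $\phi=\dot q/K\to0$, and the limit is the equilibrium.

Otherwise let $Q=\limsup|q|$ and fix $B>\varepsilon Q$. By (5), eventually $|r|\le B$. Let $z_l$ be the value of $\max(q-B,0)$ at the end of the $l$th abundant phase. For large $l$, (10) gives $q\ge-z_l-3B$ in the next scarce phase, and (11) then gives

$$z_{l+1}\le\frac{z_l+4B}{1+(z_l+4B)/(3K)} .$$

The right side is increasing in $z_l$, so $z=\limsup z_l$ satisfies $z(z+4B)\le12KB$. Therefore $Q\le\sqrt{12KB}+3B$. Letting $B\downarrow\varepsilon Q$ yields $Q\le12\varepsilon K/(1-3\varepsilon)^2$, and so

$$\limsup|u|\le(1+\varepsilon)Q<14\varepsilon K .$$

Comparison with a logistic equation gives $\limsup x\le x_*+\limsup|u|$. ∎

### D. A Criterion Independent of the Total Gain

**Lemma 3.** Suppose $\int_0^\infty|m|\le\varepsilon$, where $0<\varepsilon\le1/50$, and

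$$\beta+35\varepsilon\gamma<x_*.\tag{12}$$

Then the equilibrium is globally asymptotically stable for every $K>0$.

*Proof.* For local stability, replace $\hat m$ in (6) by $\theta\hat m$, with $0\le\theta\le1$. Since $|\hat m|\le\varepsilon$ in the closed right half-plane, the zeros there are nonzero and uniformly bounded. At a zero $i\lambda$ with $\lambda>0$, the real and imaginary parts would give

$$(1-\varepsilon)x_*\le x_*\big(1+\theta\operatorname{Re}\hat m(i\lambda)\big)=\lambda^2/K=\theta\operatorname{Re}M(\lambda)\le\beta .$$

This is impossible, because (12) gives $(1+35\varepsilon)\beta<x_*$. The number of zeros in the closed right half-plane is therefore independent of $\theta$, and it is zero at $\theta=0$.

For global attraction, Lemma 2 allows us to assume (7). For $\eta>0$, consider

$$
V=\Phi+\frac{u^2}{2K}+\eta\Big(\frac{u^3}{3K^2}+\frac{u\phi}{K}-\frac{\phi^2}{2K}\Big).
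$$

The first two terms are, up to scale, the Lyapunov function of [5]. Put $w=\dot r$, so that $\dot u=K\phi+w$. Differentiating along (4) gives

$$
\dot V=-\Big(1-\eta-\frac{\eta x}{K}\Big)\phi^2-\frac{\eta x_*}{K}u^2+\frac{uw}{K}+\frac{\eta\phi w}{K}+\frac{\eta u^2w}{K^2}.\tag{13}
$$

The correction has produced a negative term in $u^2$, which will absorb the effect of the leaders.

Write $\|\cdot\|_T$ for the norm of $L^2[0,T]$. All implied constants below are independent of $T$. Up to exponentially decaying terms, $w$ equals $Km*\phi$, and it also equals $m(0)q+\dot m*q$. The latter filter has frequency response $M$. Young's inequality and Plancherel's theorem, applied to inputs truncated at time $T$, give

$$
\begin{aligned}
\|w\|_T&\le\varepsilon K\|\phi\|_T+O(1),&\|q\|_T&\le\frac{\|u\|_T}{1-\varepsilon}+O(1),\\
\|w\|_T&\le\gamma\|q\|_T+O(1),&\int_0^Tuw&\le\beta\|q\|_T^2+O(1).
\end{aligned}\tag{14}
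$$

The last estimate uses $uw=qw+\frac{d}{dt}(r^2/2)$ and the boundedness of $q$ and $r$.

The function $V$ is bounded below along the solution. Integrating (13), and using (7) and the first estimate in (14), we obtain

$$
\Big[1-\eta\Big(1+\frac{x_*}K+15\varepsilon\Big)\Big]\|\phi\|_T^2+\frac{\eta x_*}K\|u\|_T^2
\le\frac1K\int_0^Tuw+\frac{14\varepsilon\eta}K\|u\|_T\|w\|_T+E,\tag{15}
$$

where $E=O(1+\|\phi\|_T+\|u\|_T)$.

*Case $K\ge x_*/\varepsilon$.* Take $\eta=1/(1+17\varepsilon)$. The first coefficient in (15) is at least $\varepsilon\eta$. By (14), the right side is at most

$$
\frac\eta K\Big[\frac{(1+17\varepsilon)\beta}{(1-\varepsilon)^2}+\frac{14\varepsilon\gamma}{1-\varepsilon}\Big]\|u\|_T^2+E
\le\frac\eta K(\beta+20\varepsilon\beta+15\varepsilon\gamma)\|u\|_T^2+E .
$$

By (12), this coefficient of $\|u\|_T^2$ is smaller than $\eta x_*/K$.

*Case $K<x_*/\varepsilon$.* Take $\eta=\frac12(1+x_*/K+15\varepsilon)^{-1}$. Then $\eta x_*/K\ge\varepsilon/3$, and (15) gives

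$$\tfrac12\|\phi\|_T^2+\tfrac\varepsilon3\|u\|_T^2-2\varepsilon\|\phi\|_T\|u\|_T\le E .$$

The quadratic form on the left is positive definite, since $\varepsilon<1/6$.

In both cases $\phi,u\in L^2[0,\infty)$, and hence $q\in L^2[0,\infty)$. The derivatives of $\phi$ and $q$ are bounded, so both tend to zero. By (4), $\xi\to0$ as well. ∎

### E. Frequency Response of the Network

For $f\in\mathbb C^n$, write $\|f\|=\sum_jp_j|f_j|$.

**Lemma 4.** Suppose $(iI+L)f=g$. Then:

1. $\big|\|\operatorname{Re}f\|-\frac2\pi\|f\|\big|\le2\|g\|$.
2. $\|f\|\le(n/\pi+\pi)\|g\|$.
3. If the network is reciprocal and $\min_jp_j\ge1/(2n)$, then $\|f\|\le\big(2+\sqrt{(\log n)/2}\big)\|g\|$.

*Proof.* Equip $\mathbb C$ with the inner product $\langle z,z'\rangle=\operatorname{Re}(\bar zz')$. If a map $G:\mathbb C\to\mathbb C$ satisfies

$$\sum_jp_j\langle G(f_j),(Lf)_j\rangle\ge0,\tag{16}$$

then the equation for $f$ gives

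$$\sum_jp_j\langle G(f_j),if_j\rangle\le\|g\|\max_j|G(f_j)|.\tag{17}$$

*Part 1.* Let $h_0$ be the $\pi$-periodic function equal to $\sin\theta-2\theta/\pi$ on $[-\pi/2,\pi/2]$. Then $|h_0|\le1/4$, $h_0'=|\cos\theta|-2/\pi$, and $|h_0+h_0''|\le1$ almost everywhere. For either choice $h=1\pm h_0$ we have $h+h''\ge0$, so $\Psi(Re^{i\theta})=Rh(\theta)$ is convex and nonnegative.

Take the subgradient $G(Re^{i\theta})=(h+ih')e^{i\theta}$, with $G(0)=0$. By convexity, the left side of (16) is at least

$$\sum_{j,k}p_jc_j\omega_{jk}\big(\Psi(f_j)-\Psi(f_k)\big),$$

which vanishes because $p^TL=0$. Moreover $|G|\le2$ and $\langle G(z),iz\rangle=\pm(|\operatorname{Re}z|-\frac2\pi|z|)$. The claim follows from (17).

*Part 2.* Define $L^*_{jk}=p_kL_{kj}/p_j$. This matrix has zero row sums and nonpositive off-diagonal entries, and it is the transpose of $L$ for the pairing $\sum_jp_jz_jf_j$. By duality, it suffices to show that $(iI+L^*)z=v$ and $\max_j|v_j|\le1$ imply $\max_j|z_j|\le n/\pi+\pi$.

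Let $h(\theta)=\max_j\operatorname{Re}(e^{-i\theta}z_j)$, the support function of the convex hull of the $z_j$. A maximizing index $j$ satisfies $\operatorname{Re}(e^{-i\theta}(L^*z)_j)\ge0$. Hence, wherever $h$ is differentiable,

$$h'(\theta)=\operatorname{Re}(-ie^{-i\theta}z_j)\ge-1 .$$

In one period, $h'$ has at most $n$ jumps, of sizes $l_k>0$ at angles $\theta_k$. Between jumps, $h''+h=0$ and $h^2+h'^2$ is constant. At $\theta_k$, the quantity $h^2+h'^2$ changes by

$$l_k\big(l_k+2h'(\theta_k-)\big)\ge l_k^2-2l_k .$$

These changes sum to zero, so $\sum l_k^2\le2\sum l_k$. By Cauchy–Schwarz, $\int_0^{2\pi}h=\sum l_k\le2n$. On the other hand, integrating forward from a maximum and using $h'\ge-1$ gives $\int_0^{2\pi}h\ge2\pi\max h-2\pi^2$. Since $\max h=\max_j|z_j|$, the claim follows.

*Part 3.* Put $G(z)=(1+i)z$ for $|z|\le1$, and

$$G(Re^{i\theta})=(\psi(R)+i)e^{i\theta},\qquad\psi(R)=\sqrt{1+\tfrac12\log R},\qquad R\ge1 .$$

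This map is Lipschitz. Inside the unit disc, the symmetric part of its Jacobian is the identity. Outside, in the polar frame, it is

$$\begin{pmatrix}\psi'&-1/(2R)\\-1/(2R)&\psi/R\end{pmatrix},$$

which is positive semidefinite because $\psi\psi'=1/(4R)$. Integration along segments gives $\langle G(z)-G(z'),z-z'\rangle\ge0$. Since $p_jc_j\omega_{jk}$ is symmetric, pairing the terms $(j,k)$ and $(k,j)$ proves (16).

Normalize $\|g\|=1$ and put $S=\|f\|$. We may assume $S\ge1$. Since $\langle G(z),iz\rangle\ge|z|-1/4$ and $|f_j|\le2nS$, inequality (17) gives

$$(S-\tfrac14)^2\le2+\tfrac12\log(2nS).$$

Using $\log S\le S-1$, we get $(S-\frac12)^2\le\frac94+\frac12\log n$, which implies the claim. ∎

### F. Global Stability

**Theorem 1.** Under Assumption 1, the equilibrium of (2) is globally asymptotically stable if

$$\delta\,(\Gamma_n+4+50x_*\tau)<x_*,\tag{18}$$

with $\Gamma_n$ as in (1). In particular, this holds for all positive gains if $\min_j\rho_j\ge\rho>0$ and $\delta(\Gamma_n+4+50\rho\tau)<\rho$.

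*Proof.* If $\delta=0$, then $m=0$ and Lemma 3 applies. Otherwise put $\varepsilon=\delta\tau$. Condition (18) reads $\delta(\Gamma_n+4)<(1-50\varepsilon)x_*$, so $\varepsilon<1/50$. By (3), every $np_j$ lies in $[1-\varepsilon,1+\varepsilon]$.

Fix $\lambda>0$. Choose $\zeta$ with $|\zeta|=1$ and $\zeta M(\lambda)=|M(\lambda)|$, and let $f$ solve $(iI+L/\lambda)f=i\zeta\alpha$. Then $|M(\lambda)|=d^T\operatorname{Re}f$. Lemma 4, applied to $L/\lambda$, gives $\|\operatorname{Re}f\|\le(\Gamma_n+4)\|\alpha\|$ in either class. Since $\|\alpha\|\le\max_jp_j$,

$$\gamma\le\delta(\Gamma_n+4)\frac{\max_jp_j}{\min_jp_j}\le\delta(\Gamma_n+4)\frac{1+\varepsilon}{1-\varepsilon}.$$

Consequently $\beta+35\varepsilon\gamma\le(1+40\varepsilon)\,\delta(\Gamma_n+4)<x_*$, and Lemma 3 applies. The last statement follows from Lemma 1. ∎

## IV. Unstable Nearly Leaderless Networks

This section shows that Theorem 1 is asymptotically optimal. The main examples are obtained by mistuning the social orientations of a leaderless network.

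### A. Mistuned Social Orientations

Let $L_0$ be the Laplacian of a strongly connected leaderless network, and let $d\ne0$ satisfy $\mathbf 1^Td=0$. The range of $L_0^T$ is $\mathbf 1^\perp$, so there is a vector $h$ with $-L_0^Th=d$. For $\sigma>\max_j|h_j|$, put

$$L_\sigma=\operatorname{diag}(\sigma+h_j)\,L_0 .$$

This network has the same weights $\omega_{jk}$ as $L_0$, and its net-influence vector is exactly $d$. Define

$$\beta_0(L_0,d)=\sup_{\lambda>0}\max_k\operatorname{Re}\big[i\lambda\,d^T(i\lambda I+L_0)^{-1}\mathbf e_k\big].$$

**Theorem 2.** Let all thresholds equal $\rho>0$. The consensus time of $L_\sigma$ is $O(1/\sigma)$, and for all sufficiently large $\sigma$ the following hold.

1. If $\beta_0<\rho$, the equilibrium is globally asymptotically stable for all positive gains.
2. If $\beta_0>\rho$, there are positive gains for which the linearization has an eigenvalue with positive real part.

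*Proof.* Here $x_*=\rho$. The matrices $A_\sigma=L_\sigma/\sigma$ tend to $L_0$, whose zero eigenvalue is simple. Hence $e^{-A_\sigma t}$ approaches its limit exponentially in $t$, uniformly for large $\sigma$. Rescaling time gives $\tau=O(1/\sigma)$.

For the network $L_\sigma$,

$$M(\sigma\lambda)=d^T\alpha-\int_0^\infty e^{-i\lambda t}\,d^TA_\sigma e^{-A_\sigma t}\alpha\,dt .$$

By dominated convergence, this tends to $i\lambda d^T(i\lambda I+L_0)^{-1}\alpha$ uniformly in $\lambda$ and in the probability vector $\alpha$. Thus $\gamma=O(1)$ and $\beta\le\beta_0+o(1)$, uniformly in $\alpha$. Part 1 follows from Lemma 3 with $\varepsilon=\delta\tau\to0$.

For part 2, choose $\lambda>0$ and a positive probability vector $\alpha$ such that $\mu=i\lambda d^T(i\lambda I+L_0)^{-1}\alpha$ has real part greater than $\rho$. Take $K=\lambda^2\sigma^2/\rho$. By (6),

$$
\frac{D(i\lambda\sigma+\zeta)}{i\lambda\sigma}
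=2\zeta+\rho-i\lambda\,d^T\big((i\lambda+\zeta/\sigma)I+A_\sigma\big)^{-1}\alpha+O(1/\sigma).
$$

This tends to $2\zeta+\rho-\mu$ locally uniformly in $\operatorname{Re}\zeta>0$. The limit vanishes at $(\mu-\rho)/2$, which lies in that half-plane. By Hurwitz's theorem, $D$ has a zero with positive real part for all large $\sigma$. ∎

It remains to find leaderless networks with large $\beta_0$.

### B. The Directed Cycle

**Lemma 5.** Let $n\ge20$, and let $(L_0y)_j=y_j-y_{j-1}$ with indices modulo $n$. There is a vector $d$ with $\mathbf 1^Td=0$ and $\max_j|d_j|\le1$ such that $\beta_0(L_0,d)\ge2n/\pi^2-4$.

*Proof.* Put $\theta=2\pi/n$, $\lambda=\tan\theta$ and $d_j=\operatorname{sgn}\sin j\theta$. The symmetry $j\mapsto n-j$ gives $\mathbf 1^Td=0$. Since $(1+i\lambda)^{-1}=e^{-i\theta}\cos\theta$, the solution of $(i\lambda I+L_0)f=i\lambda\mathbf e_1$ is

$$f_j=\frac{i\lambda\,e^{-ij\theta}\cos^j\theta}{1-\cos^n\theta},\qquad1\le j\le n .$$

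Therefore

$$d^T\operatorname{Re}f\ge\frac{\cos^n\theta}{1-\cos^n\theta}\,\tan\theta\sum_{j=1}^n|\sin j\theta| .$$

The sum equals $2\cot(\pi/n)$ for even $n$, and $\cot(\pi/(2n))\ge2\cot(\pi/n)$ for odd $n$. Its product with $\tan\theta$ is thus at least $4$. Since $\cos^n\theta\ge1-2\pi^2/n$, the first factor is at least $n/(2\pi^2)-1$. ∎

### C. A Line Ending in a Star

A reciprocal Laplacian has real spectrum, so the resonance of the cycle is unavailable. The next example instead carries a slowly rotating wave along a line, with tie strengths chosen so that the response is explicit.

**Lemma 6.** For $n\ge20$, there are a symmetric Laplacian $L_0$ on an $n$-vertex tree and a vector $d$ with $\mathbf 1^Td=0$ and $\max_j|d_j|\le1$ such that $\beta_0(L_0,d)\ge\sqrt{2\log n}/\pi-4$.

*Proof.* Let $N=\lfloor(n-1)/2\rfloor\ge9$ and $\ell=n-N\in\{N+1,N+2\}$. The tree is the line $1,\dots,N$ with $\ell$ leaves attached to agent $N$. For $0\le k\le N$, define

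$$t_k=\frac{\ell+1}{2(N+1)}+\sum_{j=k+1}^N\frac1j,\qquad R_k=\Big(t_k-\frac1{2(k+1)}\Big)^{1/2}.$$

Then $t_k>1/2$, and $R_{k-1}^2=t_k+1/(2k)$ for $k\ge1$. Put

$$v_k=\Big(\frac{2t_k-1}{4k(k+1)}\Big)^{1/2}\quad(1\le k\le N),\qquad v_{N+1}=0 .$$

The $v_k$ are strictly decreasing, and $t_k^2+v_k^2=R_{k-1}^2R_k^2$. Hence the complex numbers defined by $J_0=R_0$ and $J_{k-1}\bar J_k=t_k+iv_k$ satisfy $|J_k|=R_k$.

Set $F_k=J_{k-1}-J_k$ for $1\le k\le N$, and $F_{N+1}=J_N/\ell$. We have $t_k+t_{k+1}=2R_k^2$ for $k<N$, and $t_N=(1+1/\ell)R_N^2$. These identities give

$$(F_k-F_{k+1})\bar J_k=i(v_k-v_{k+1}),\qquad1\le k\le N .$$

With $\kappa_k=R_k^2/(v_k-v_{k+1})>0$, this becomes

$$\kappa_k(F_k-F_{k+1})=iJ_k.\tag{19}$$

Give the edge $\{k,k+1\}$ strength $\kappa_k$ for $k<N$, and give each of the $\ell$ attached edges strength $\kappa_N/\ell$. Let $L_0$ be the resulting symmetric Laplacian. Put $f_k=F_k/R_0$ on the line, and $f_j=F_{N+1}/R_0$ on the attached leaves. By (19), $(iI+L_0)f=i\mathbf e_1$.

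For $k\le N$,

$$|F_k|^2=R_{k-1}^2+R_k^2-2t_k=\frac1{2k(k+1)} .$$

Let $H=\sum_{j=1}^{N+1}1/j$. Then $H\ge\log(n/2)$ and $2.8<R_0^2\le H$, so

$$\sum_{k\le N}|f_k|\ge\frac{H-1}{\sqrt{2H}}\ge\sqrt{\tfrac12\log n}-1.1 .$$

Since $R_N^2\le0.55$, the attached leaves contribute $\sum_{j>N}|f_j|=R_N/R_0<1/2$.

Take $d_k=\operatorname{sgn}\operatorname{Re}f_k$ on the line, and $d_j=-\ell^{-1}\sum_{k\le N}d_k$ for $j>N$. Then $\mathbf 1^Td=0$ and $\max_j|d_j|\le1$. Part 1 of Lemma 4, with uniform $p$, gives

$$d^T\operatorname{Re}f\ge\sum_{j=1}^n|\operatorname{Re}f_j|-1\ge\frac2\pi\sum_{j=1}^n|f_j|-3\ge\frac{\sqrt{2\log n}}\pi-4 .\qquad∎$$

### D. The Tolerance

**Theorem 3.** For $n\ge20$ and $\rho,\bar\tau>0$, the tolerance of each class satisfies

$$\Gamma_n-4\le\frac{\rho}{\Delta_n(\rho,\bar\tau)}\le\Gamma_n+4+50\rho\bar\tau .$$

Thus, for fixed $\rho$ and $\bar\tau$, as $n\to\infty$,

$$
\Delta_n\sim\frac{\pi^2\rho}{2n}\ \ \text{for general networks},\qquad
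\Delta_n\sim\frac{\pi\rho}{\sqrt{2\log n}}\ \ \text{for reciprocal networks}.
$$

*Proof.* The right inequality is Theorem 1. The left is trivial if $\Gamma_n\le4$. Otherwise let $\delta_0>\rho/(\Gamma_n-4)$, and take $(L_0,d)$ from Lemma 5 for the general class or from Lemma 6 for the reciprocal class. Then $\beta_0(L_0,\delta_0d)>\rho$. For large $\sigma$, Theorem 2 gives an unstable network with $\delta\le\delta_0$, $\tau\le\bar\tau$ and all thresholds equal to $\rho$. It has the same weights as $L_0$, so it lies in the same class. Hence $\Delta_n\le\delta_0$. ∎

### E. Slow Networks

The bound on the consensus time cannot be dropped.

**Proposition 1.** Let $n\ge25$ and $\delta_0>0$, and fix any positive thresholds. There are a strongly connected reciprocal network with $\delta\le\delta_0$ and positive gains for which the equilibrium is unstable.

*Proof.* For $\operatorname{Re}s>0$ we have $1+\hat m(s)=s\mathbf 1^T(sI+L)^{-1}\alpha$. Consider first a limiting network in which agent 1 follows nobody, agent 2 follows agent 1, agent 3 follows agent 2, and all others follow agent 3, each at unit rate. With $\alpha=\mathbf e_1$,

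$$s\mathbf 1^T(sI+L)^{-1}\alpha=1+\frac1{1+s}+\frac1{(1+s)^2}+\frac{n-3}{(1+s)^3}=\frac{s^3+4s^2+6s+n}{(1+s)^3}.$$

Since $n>24$, the Routh–Hurwitz test gives a zero with positive real part. By Hurwitz's theorem, such a zero persists when weak reverse links are added and $\alpha$ is moved slightly to become positive. The network is then strongly connected and reciprocal.

Multiplying $L$ by a small positive constant makes $\delta\le\delta_0$ and multiplies the zero by the same constant. Finally, let $K\to\infty$ with $L$ and $\alpha$ fixed. Then $x_*$ is unchanged and $D/(x_*K)\to1+\hat m$ locally uniformly. So $D$ has a zero with positive real part for large $K$. ∎

## V. Discussion

The leaderless theorem of [5] has a margin that is uniform in the gains, and the size of that margin depends strongly on reciprocity. With $n=1000$, a directed cycle can be unstable although every net-influence is at most $\rho/198$ in absolute value. Every reciprocal network of that size is globally stable if $\delta<\rho/(5.2+50\rho\tau)$.

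The counterexamples are linear instabilities, whereas the guarantees hold from every initial state with $x>0$. Their agreement shows that global stability costs nothing beyond local stability in the leading term of the worst-case tolerance. Theorem 2 gives the same conclusion for each fixed set of weights under strong social coupling, except at $\beta_0=\rho$.

The examples use a large total gain concentrated on one agent, and they make no claim about typical parameters. Large gain is unavoidable when $\delta\tau$ is small: the second case in the proof of Lemma 3 gives convergence whenever $0<\delta\tau\le1/50$ and $K\delta\tau<x_*$. The reciprocal instability bound has content only when $\log n>8\pi^2$, so its role is to fix the asymptotic rate and constant. The constants $4$ and $50$ have not been optimized. As in [5], efforts are allowed to be negative.

## VI. Conclusion

For strongly connected networks with thresholds at least $\rho$ and a fixed bound on consensus time, the net-influence that can be tolerated at all gains is asymptotic to $\pi^2\rho/(2n)$ in general and to $\pi\rho/\sqrt{2\log n}$ under reciprocity. Explicit networks show that neither constant can be improved. Without a bound on consensus time, the tolerance is zero for $n\ge25$.
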